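# Rank-Based Recall Certificates: A Sharp Multi-Dimensional Ville Inequality for Tuned Join Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-cost semantic joins prune record pairs with a filter tuned on a labeled sample, and their recall guarantee must account for this tuning. The existing worst-case analysis of multi-threshold join filters covers conjunctions of at most $1/(1-T)$ thresholds, where $T$ is the recall target, and requires uniform sampling. We determine the price of tuning for any conjunction of *subspace clauses*. These express thresholds, IN-lists, learned partitions of key values and learned linear equations.

Give the matching pairs independent nonnegative weights of mean at most one. We prove that, for clauses of total rank $r$, the largest log-product of weights over the pairs missed by a filter is **stochastically at most a Gamma$(r)$ variable**. The bound is sharp and needs no assumption on the features or the data size. It gives closed-form recall certificates for uniform samples and for independent non-uniform samples. With $k$ uniformly sampled positives and fixed confidence, a margin of $(1+o(1))\sqrt{2(1-T)r/k}$ suffices as $r\to\infty$, and no smaller constant works for all $T$ and $k$. The proof tracks the dimensions of a random space of polynomials.

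## 1 Introduction

A semantic join asks an LLM which pairs of records satisfy a natural language condition. Asking about every pair is too expensive, so systems first discard pairs with a cheap filter. The Featurized-Decomposition Join (FDJ) of Zeighami, Shankar and Parameswaran [1] uses a conjunction of $r$ clauses over extracted features, with one threshold per clause. It tunes the thresholds on labeled pairs. To offset overfitting, it requires the recall on the sample to reach an *adjusted target* above the user's target $T$.

FDJ computes this target by simulation on a worst-case dataset, whose positives lie on $r$ coordinate axes [1, Thm. 6.1, Lemma 6.2]. The analysis needs $r\le 1/(1-T)$, a uniform sample and an estimate of the number of positives. It also allows only thresholds to be tuned.

Useful filters have other parameters. Suppose we join incident reports and the extracted agency name takes $q$ values, many of them aliases. We would like to learn which values to merge, and keep a pair only if its two names were merged. A union bound over partitions adds about $q\log q$ to the $\log(1/\delta)$ term of a confidence bound. Encoding the partition by one threshold for each two names takes $\binom q2$ thresholds. General VC bounds give the right dependence on $q$, but leave the constant undetermined.

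We show that the price is governed by a linear-algebraic *rank*. A threshold has rank 1, a partition of $q$ keys has rank $q-1$, and ranks add under conjunction. Ville's inequality [5] bounds the log-maximum of a product martingale by one standard exponential variable. We prove that a filter family of rank $r$ obeys the same bound with a sum of $r$ independent exponentials.

**Contributions.**

- We prove this inequality for every conjunction of subspace clauses. More generally, conjoining such clauses to an *arbitrary* filter family adds at most an independent Gamma$(r)$ variable (Thm. 4.1).
- We derive certificates that hold for every $r$ and $T$, with no simulation and no estimate of the join size (Thms. 5.1 and 5.2).
- We show that the Gamma law is sharp at every rank, and that the adjusted target has the optimal constant for large $r$ and high recall (Thms. 6.1 and 6.2).
- We characterize the monotone formulas over thresholds and linear tests for which the log-maximum has a dataset-independent bound (Thm. 6.3).

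## 2 Preliminaries

**Joins and Filters.** Let $E\subseteq \mathtt L\times\mathtt R$ be the fixed, unknown set of positive pairs, and let $n=|E|$. A filter $\Pi$ accepts or rejects each pair. Its *missed set* $F(\Pi)\subseteq E$ consists of the positives it rejects, and its recall is $1-|F(\Pi)|/n$. Accepted pairs are verified by the LLM. We write $\varepsilon=1-T\in(0,1)$, and $\delta$ for the allowed failure probability. Features are fixed before the sample is drawn.

**Weights.** We attach to the positives independent random variables $W_e\ge0$ with $\mathbb E W_e\le1$. For a nonempty family $\mathcal F$ of subsets of $E$, define
$$Z(\mathcal F)=\max_{F\in\mathcal F}\sum_{e\in F}\log W_e\ \in[-\infty,\infty).$$
In our applications $W_e>1$ when $e$ is not sampled and $W_e<1$ when it is. Thus $Z$ is large when some filter misses many positives but few sampled ones.

**Gamma Quantiles.** Let $\Gamma_r$ be a sum of $r$ independent standard exponentials, independent of everything else. Define $\gamma_r(\delta)$ by $\mathbb P(\Gamma_r>\gamma_r(\delta))=\delta$. The chi-square bound of [17, Lemma 1] gives
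$$\gamma_r(\delta)\le r+\sqrt{2r\log(1/\delta)}+\log(1/\delta).\tag{1}$$

**Problem Definition.** Given a family of filters, find the best bound on the tail of $Z$, taken over their missed sets, that holds for all datasets and all weights.

## 3 Overview and Subspace Clauses

### 3.1 Terminology

Fix a field $K$. Our examples use $K=\mathbb R$.

**Definition 3.1.** A *subspace clause of rank $d$* assigns each pair $e$ a score $\phi(e)\in\mathbb R$ and a vector $v(e)\in K^d$. Its tunable parameter is a family $(V_t)_{t\in\mathbb R}$ of subspaces of $K^d$ with $V_t\supseteq V_{t'}$ whenever $t\le t'$. It accepts $e$ if $v(e)\in V_{\phi(e)}$.

A *scaffold of rank $r$* is a conjunction of subspace clauses whose ranks sum to $r$. Each setting of its parameters is a filter.

Pairs with smaller scores face a more lenient test. Restricting the allowed parameters only shrinks the family, so our upper bounds cover all the clauses below.

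| | The clause accepts $e=(\mathtt l,\mathtt r)$ when | Tuned | Rank |
|---|---|---|---|
| 1 | $\phi(e)\le\theta$ | $\theta$ | $1$ |
| 2 | $x(e)\in\{c_1,\dots,c_q\}$ | the $c_i$, from an unbounded domain | $q+1$ |
| 3 | $\phi(e)\le\theta$, or $x(e)=c_i$ and $\phi(e)\le\theta_i$ for some $i\le q$ | $\theta$, the $c_i$, the $\theta_i$ | $q+1$ |
| 4 | the keys of $\mathtt l$ and $\mathtt r$ lie in one block | a partition of $q$ given keys | $q-1$ |
| 5 | as in row 4, with coarser blocks for smaller $\phi(e)$ | a dendrogram with its heights | $q-1$ |
| 6 | $x(e)\in\mathbb R^d$ solves a system of affine equations | the system | $d+1$ |

Row 1 uses $v=1$. Rows 2 and 3 encode values as distinct reals and use $v=(1,x,\dots,x^q)$, since any $q+1$ distinct such vectors are independent. Rows 4 and 5 use the difference of the two keys' indicator vectors, with $V_t$ spanned by the differences within blocks. Row 6 uses $v=(1,x)$. FDJ's disjunctions share one threshold, so they fall under row 1 with $\phi$ the minimum of their distances.

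### 3.2 Challenges and Roadmap

If $r$ thresholds act on disjoint sets of pairs, then $Z$ is a sum of $r$ independent maxima, and Ville's inequality applies to each. In general there are two obstacles. First, clauses reject the same pairs in unrelated orders, so they have no common time axis. Second, a clause such as row 4 has no $r$ coordinates to treat separately, because its vectors point in many more than $r$ directions.

We handle both by letting polynomials in $r$ variables stand in for the coordinates. Sec. 4 presents the inequality, Sec. 5 the certificates, Sec. 6 their tightness and Sec. 7 the join algorithm. Proofs are in Appx. A.

## 4 The Maximal Inequality

**Theorem 4.1.** *Let $\mathcal F$ be the family of missed sets of a scaffold of rank $r\ge1$. Let $(W_e)_{e\in E}$ be independent and nonnegative with $\mathbb EW_e\le1$. Then, for $y\ge0$,*
$$\mathbb P\big(Z(\mathcal F)>y\big)\le \mathbb P(\Gamma_r>y)=e^{-y}\sum_{i<r}\frac{y^i}{i!}.$$
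*More generally, let $\mathcal F_0$ be any nonempty family of subsets of $E$, and put $\mathcal F_0\vee\mathcal F=\{F_0\cup F:F_0\in\mathcal F_0,\ F\in\mathcal F\}$. Then, for all real $y$,*
$$\mathbb P\big(Z(\mathcal F_0\vee\mathcal F)>y\big)\le\mathbb P\big(Z(\mathcal F_0)+\Gamma_r>y\big).\tag{2}$$

The first statement is the case $\mathcal F_0=\{\emptyset\}$. We next describe the tools behind (2).

**Degree Along a Subspace.** Let $\mathcal P=K[\xi_1,\dots,\xi_r]$, and let $\mathcal P_z$ be its homogeneous part of degree $z$. For a subspace $U\subseteq K^r$ with basis $u_1,\dots,u_m$, let $\deg_U f$ be the total degree in $t_1,\dots,t_m$ of
$$f(\xi+t_1u_1+\dots+t_mu_m)\in\mathcal P[t_1,\dots,t_m],$$
with $\deg_U0=-\infty$. This does not depend on the basis, and it has three properties.

- **(P1)** If $f\ne0$ and $U\subseteq U'$, then $0\le\deg_Uf\le\deg_{U'}f\le\deg f$.
- **(P2)** $\deg_U(fg)=\deg_Uf+\deg_Ug$ and $\deg_U(f+g)\le\max(\deg_Uf,\deg_Ug)$.
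- **(P3)** A nonzero linear form $\ell$ has $\deg_U\ell=0$ if it vanishes on $U$, and $\deg_U\ell=1$ otherwise.

For (P1), extend a basis of $U$ to one of $U'$ and set the extra $t_i$ to zero. (P2) holds because $\mathcal P$ is an integral domain. (P3) follows from the definition.

Take $\ell(\xi)=\langle v,\xi\rangle$ and $U=V^\perp$. By (P3), $\deg_U\ell$ is the indicator that $v\notin V$. So *the degree records whether a pair is rejected*.

**The Potential.** Fix $\rho\in(0,1)$. For a linear subspace $D\subseteq\mathcal P$, define
$$H(D)=(1-\rho)^r\sum_{z\ge0}\rho^z\dim(D\cap\mathcal P_z).$$
Let $N_\rho$ be a sum of $r$ independent geometric variables, each equal to $i\ge0$ with probability $(1-\rho)\rho^i$. Since $\dim\mathcal P_z=\binom{z+r-1}{z}$,
$$0\le H(D)\le1,\qquad H(\{f:\deg f\le b\})=\mathbb P(N_\rho\le b).\tag{3}$$

After the log-weights are rounded to integers, each filter imposes a degree budget: $y$ minus the weight of its missed set. If some filter exceeds $y$, only the zero polynomial meets all budgets. Hence the expected potential of the surviving space is a lower bound on the probability that no filter exceeds $y$.

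We then delete pairs from clauses, one at a time. The next lemma shows that a deletion cannot increase the expected potential. Its three index types are the filters that lose the pair, those that still miss it for another reason, and those that do not miss it.

**Lemma 4.2.** *Let $\ell$ be a nonzero linear form. Let a family of subspaces $U_\alpha$ and integers $b_\alpha$ be divided into types I, II and III, with $\deg_{U_\alpha}\ell=1$ on type I and $\deg_{U_\alpha}\ell=0$ on type III. For integers $s,x$, let $D(s,x)$ be the space of all $f\in\mathcal P$ such that*
$$\deg_{U_\alpha}f\le\begin{cases}b_\alpha-s&\text{for all $\alpha$ of type I,}\\ b_\alpha-x&\text{for all $\alpha$ of type II,}\\ b_\alpha&\text{for all $\alpha$ of type III.}\end{cases}$$
*If $X$ is integer-valued and $\mathbb E\rho^{-X}\le1$, then $\mathbb EH(D(X,X))\ge\mathbb EH(D(0,X))$.*

When all clauses are empty, one bound on the total degree remains, and (3) evaluates the potential.

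## 5 Recall Certificates

### 5.1 Independent Non-Uniform Samples

Include each pair $e$ in the sample $S$ independently, with a known probability $p_e$. These probabilities may depend on embeddings or other unlabeled data. Fix $0<\beta<\min_ep_e$ in advance.

**Theorem 5.1.** *For a scaffold of rank $r$, with probability at least $1-\delta$ every filter $\Pi$ satisfies*
$$|F(\Pi)|\le B(\Pi):=\frac{\gamma_r(\delta)-\sum_{e\in S\cap F(\Pi)}\log(1-\beta/p_e)}{-\log(1-\beta)}.$$

The bound $B(\Pi)$ is computable from the labeled sample. It follows by rearranging $Z\le\gamma_r(\delta)$ for the mean-one weights
$$W_e=\frac{1-\beta\,\mathbb 1[e\in S]/p_e}{1-\beta}.\tag{4}$$

### 5.2 A Closed-Form Adjusted Target

Now let $S$ be a uniform $k$-element subset of $E$. This is FDJ's sample, conditioned on its number of positives. Put
$$h(m,s)=m-s+s\log(s/m),\qquad h(m,0)=m.$$
Let $\gamma=\gamma_r(\delta/2)$, and let $s^*$ be the largest integer in $[0,k\varepsilon]$ with $h(k\varepsilon,s^*)\ge\gamma$. Call a filter *certified* if it misses at most $s^*$ sampled positives. If no such integer exists, certify nothing.

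**Theorem 5.2.** *For every scaffold of rank $r$, every $T\in(0,1)$ and every $n\ge k$:*

1. *With probability at least $1-\delta$, all certified filters have recall at least $T$.*
2. *Every filter whose recall on the sample is at least $T+\sqrt{2\varepsilon\gamma/k}$ is certified.*
3. *Let $x=\log(1/\delta)$. Any fixed filter whose true recall is at least $T+\sqrt{2\varepsilon\gamma/k}+\sqrt{2\varepsilon x/k}+x/k$ is certified with probability at least $1-\delta$.*

Part 3 is a cost guarantee. With probability at least $1-\delta$, the cheapest certified filter accepts no more pairs than the cheapest filter with the recall stated there.

**Example.** Take $T=0.9$, $\delta=0.1$ and $k=2000$. Five thresholds and a dendrogram on 16 keys have total rank 20. Then $\gamma\approx27.9$ and $s^*=104$, so the adjusted target is $0.948$.

## 6 Tightness and Scope

**The Gamma Law Is Sharp.** The quantile in Thm. 5.1 cannot be lowered at any rank.

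**Theorem 6.1.** *Fix clause ranks with sum $r$, and let $p_e=p$ with $0<\beta<p<1$. Put $\eta=-\log(1-\beta)$. For the weights (4), the supremum of $\mathbb P(Z>y)$ over datasets is at least $\mathbb P(\Gamma_r>y+r\eta)$.*

This matches Thm. 4.1 as $\beta\to0$, which is the regime where a small fraction of the pairs is labeled.

**The Adjusted Target Has the Right Constant.** Thm. 5.2 concerns a single target, so a different argument might have improved on it. For large rank and high recall, no first-order improvement is possible.

**Theorem 6.2.** *Fix $\delta$ and $0<\sigma<m$. Let $r\to\infty$ with $\varepsilon$ fixed and $k=\lceil mr/\varepsilon\rceil$.*

1. *If $h(m,\sigma)>1$, then for large $r$ every filter with at most $\sigma r$ sampled misses is certified.*
2. *If $h(m,\sigma)<1$, there is $\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$, there are datasets with $r$ thresholds on which, with probability tending to 1, some filter has at most $\sigma r$ sampled misses and recall below $T$.*

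On the curve $h(m,\sigma)=1$ we have $m-\sigma\sim\sqrt{2m}$ as $m\to\infty$. So the constant $\sqrt2$ in the margin is optimal. This is an asymptotic statement: for a few plain thresholds, simulating the worst case at the one target of interest, as FDJ does, can be less conservative than Thm. 5.2.

**Which Formulas Are Covered.** A *linear test* is an atom $v(e)\in V$, with $V$ a tuned subspace. Consider a nonconstant monotone Boolean formula whose atoms are independently tuned thresholds and linear tests. Its *prime clauses* are the minimal disjunctions of atoms that it implies. The formula is their conjunction.

**Theorem 6.3.** *If each prime clause contains at most one threshold, Thm. 4.1 applies with $r=\sum_C\prod_{a\in C}d_a$. Here $C$ ranges over the prime clauses, $d_a$ is the ambient dimension of a linear test, and $d_a=1$ for a threshold.*

*Otherwise, for the weights (4) with any fixed $p_e=p$ and $0<\beta<p<1$, there are datasets along which $Z\to\infty$ in probability.*

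Finally, the linear structure matters beyond the VC dimension it implies.

**Proposition 6.4.** *There are a family of accepted sets that is closed under intersection and has VC dimension 2, and independent mean-one weights, such that $\mathbb P(Z>6)>\mathbb P(\Gamma_2>6)$.*

## 7 Final Algorithm and Extensions

**Final Algorithm.**

1. Fix a scaffold, the probabilities $p_e$ and $\beta$. Draw and label $S$.
2. Choose a filter $\Pi$ of the scaffold by any method, using all labels seen so far.
3. Label the pairs that $\Pi$ accepts. Let $M$ be the number of positives among them.
4. If $M\ge T(M+B(\Pi))$, or if $\Pi$ accepts every pair, return these positives. Otherwise go to Step 2. After a preset number of rounds, use the filter that accepts every pair.

The output has precision 1. On the event of Thm. 5.1, the test in Step 4 implies $M/(M+|F(\Pi)|)\ge T$. That event covers all filters at once, so the recall is at least $T$ with probability at least $1-\delta$, however often the filter is retuned.

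**Precision Targets.** A system may also output a set $A$ of pairs without verifying them. Let $A$ be the rejected set of a second scaffold, for example a union of threshold predicates. Applied to the negative pairs, Thm. 5.1 gives a bound $B'$ on the false positives in $A$. Use $\delta/2$ for each certificate.

Let $M'$ be $|A|-B'$ plus the number of verified positives outside $A$. It is a lower bound on the true positives returned. So $M'\ge T_P\cdot|\text{output}|$ and $M'\ge T(M'+B(\Pi))$ together certify precision $T_P$ and recall $T$.

**Other Clauses.** Suppose further clauses, of any form, have $J$ settings in total. Their missed sets form a family $\mathcal F_0$ with $\mathbb P(Z(\mathcal F_0)>y)\le Je^{-y}$, by Markov's inequality and a union bound. By (2), both certificates remain valid with $\gamma_r$ replaced by $\log J+\gamma_{r+1}$.

## 8 Related Work

**Guarantees for LLM-Powered Operators.** SUPG [3] and BARGAIN [2] calibrate thresholds on one proxy score. CascadeFilter [4] selects two thresholds jointly, with a union bound over the values of one of them.

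FDJ [1] is the closest work. Our lower bounds use its axis dataset, and our removal of overlaps one pair at a time was suggested by its exchange argument. For plain thresholds under uniform sampling, our bound is close to what that argument and Ville's inequality give together. Clauses of higher rank, unequal weights and the arbitrary family in (2) lie outside that analysis.

**Maximal Inequalities.** Katsevich and Ramdas [7] use exponential martingales to obtain linear bounds along one nested family of sets. Thm. 5.1 has the same form. Cairoli's multi-parameter inequalities [6] give $L^p$ bounds for commuting filtrations. We know of no earlier Gamma bound over subspaces or partitions.

**Tolerance Regions and Scenario Optimization.** Exact Beta laws are known when no sample is violated [9], and when samples are removed by a prescribed rule [8, 11, 12]. Weights that vanish on sampled pairs correspond to the first case. For arbitrary removal of $s$ samples in dimension $r$, the bound of Campi and Garatti [10] has a factor $\binom{s+r-1}{s}$. It covers general convex programs, but the logarithm of this factor is about $(r-1)\log(s/r)$ for $s\gg r$. The corresponding term in (1) does not grow with $s$.

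**Learning Theory.** Bounds based on VC dimension, star number and local entropy [13, 14, 15] apply to more classes than ours, but do not determine sharp constants. Our $Z$ is the supremum of a shifted empirical process of the kind studied in [15].

**Spaces of Polynomials.** Spaces defined by directional degree bounds are the inverse systems of power ideals, studied by Ardila and Postnikov [16]. Multiplying by a linear form is the standard deletion–contraction step there. We use that step to compare expected Hilbert series under random budgets.

## 9 Conclusion

For conjunctions of subspace clauses, the worst-case price of tuning is a Gamma variable whose shape is the total rank. Thresholds, exception lists, key partitions and linear equations can therefore be tuned together on one sample, with a closed-form recall guarantee. We have not addressed the computational cost of finding the best filter. We also leave open whether the weaker bound $\mathbb EZ\le r$ holds for all intersection-closed families of VC dimension $r$ that contain the accept-all filter.

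## A Proofs

### A.1 Proof of Lemma 4.2

By (P2), each $D(s,x)$ is a linear space. It shrinks as $s$ or $x$ grows. Write $D(s,x)_z=D(s,x)\cap\mathcal P_z$ and
$$\Delta(s,x)=H(D(s-1,x))-H(D(s,x))\ge0.$$

**Step 1: $\Delta(s,x)$ is nonincreasing in $x$.** Let $x'\ge x$. Then $D(s-1,x')\subseteq D(s-1,x)$ and $D(s-1,x')\cap D(s,x)=D(s,x')$. So in each degree, inclusion induces an injection
$$D(s-1,x')_z/D(s,x')_z\hookrightarrow D(s-1,x)_z/D(s,x)_z.$$
Summing dimensions with weights $\rho^z$ gives $\Delta(s,x')\le\Delta(s,x)$.

**Step 2: $\rho\,\Delta(s+1,x+1)\le\Delta(s,x)$.** Multiplication by $\ell$ raises $\deg_{U_\alpha}$ by exactly 1 on type I, by at most 1 on type II, and by 0 on type III. Hence it maps $D(s,x+1)_z$ into $D(s-1,x)_{z+1}$.

For $f\in D(s,x+1)$, we have $\ell f\in D(s,x)$ exactly when $\deg_{U_\alpha}f\le b_\alpha-s-1$ on type I. This says that $f\in D(s+1,x+1)$. We obtain an injection
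$$D(s,x+1)_z/D(s+1,x+1)_z\hookrightarrow D(s-1,x)_{z+1}/D(s,x)_{z+1}.$$
Multiply dimensions by $(1-\rho)^r\rho^{z+1}$ and sum over $z\ge0$.

**Step 3: a bound linear in $\rho^{-x}$.** Let $\kappa=\Delta(0,0)$. By Step 2, $\Delta(s,s)\le\kappa\rho^{-s}$ for $s\ge0$, and $\Delta(s,s)\ge\kappa\rho^{-s}$ for $s\le0$. For $x\ge0$, Step 1 gives
$$H(D(x,x))-H(D(0,x))=-\sum_{s=1}^x\Delta(s,x)\ge-\sum_{s=1}^x\Delta(s,s)\ge\kappa\,\frac{1-\rho^{-x}}{1-\rho}.$$
For $x<0$, it gives
$$H(D(x,x))-H(D(0,x))=\sum_{s=x+1}^0\Delta(s,x)\ge\sum_{s=x+1}^0\Delta(s,s)\ge\kappa\,\frac{1-\rho^{-x}}{1-\rho}.$$
Put $x=X$. The right side has nonnegative expectation. ∎

### A.2 Proof of Theorem 4.1

**Integer weights.** Let $X_e$ be independent and integer-valued with $\mathbb E\rho^{-X_e}\le1$. Write $X(F)=\sum_{e\in F}X_e$. Let $Y$ and $Y_0$ be the maxima of $X(F)$ over $\mathcal F_0\vee\mathcal F$ and over $\mathcal F_0$. We first show that, for every integer $y$ and an independent $N_\rho$,
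$$\mathbb P(Y\le y)\ge\mathbb P(Y_0+N_\rho\le y).\tag{5}$$

*Notation.* Let the clauses have scores $\phi_j$, vectors $v_j$ and ranks $d_j$, for $j=1,\dots,c$. Identify $K^r$ with $K^{d_1}\oplus\dots\oplus K^{d_c}$. For each $j$, list $E$ as $e_{j,1},\dots,e_{j,n}$ in nonincreasing order of $\phi_j$. Let $\ell_{j,i}$ be the linear form given by $v_j(e_{j,i})$ in the variables of block $j$.

An index $\alpha$ consists of a set $F_0\in\mathcal F_0$ and parameters $(V^j_t)$ for all clauses. For each $\alpha$, define
$$U^j_0=K^{d_j},\qquad U^j_i=\big(V^j_{\phi_j(e_{j,i})}\big)^\perp\subseteq K^{d_j}\quad(1\le i\le n).$$
Then $U^j_0\supseteq U^j_1\supseteq\dots\supseteq U^j_n$. Let $G_j\subseteq E$ be the set rejected by clause $j$. We have $e_{j,i}\in G_j$ exactly when $\ell_{j,i}$ does not vanish on $U^j_i$.

For $1\le j\le c$ and $0\le i\le n$, put
$$R_\alpha^{j,i}=F_0\cup\big(G_j\cap\{e_{j,1},\dots,e_{j,i}\}\big)\cup G_{j+1}\cup\dots\cup G_c,$$
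$$U_\alpha^{j,i}=K^{d_1}\oplus\dots\oplus K^{d_{j-1}}\oplus U^j_i\oplus0\oplus\dots\oplus0,$$
$$D_{j,i}=\big\{f\in\mathcal P:\ \deg_{U_\alpha^{j,i}}f\le y-X(R_\alpha^{j,i})\text{ for all }\alpha\big\}.$$
The vector $X$ takes countably many values, so $H(D_{j,i})$ is a random variable.

*Deleting one pair.* We claim that $\mathbb EH(D_{j,i})\ge\mathbb EH(D_{j,i-1})$ for $i\ge1$. Let $e=e_{j,i}$ and $\ell=\ell_{j,i}$. Condition on all weights except $X_e$, and set $b_\alpha=y-X(R_\alpha^{j,i}\setminus\{e\})$. Assign types as follows.

- Type II: $e\in F_0\cup G_{j+1}\cup\dots\cup G_c$.
- Type I: $\alpha$ is not of type II, and $e\in G_j$.
- Type III: all remaining $\alpha$.

The form $\ell$ involves only block $j$. It is therefore nonzero on $U_\alpha^{j,i}$ for type I, and zero on it for type III.

With these subspaces and budgets, $D_{j,i}=D(X_e,X_e)$. The space $D(0,X_e)$ has the same subspaces and the budgets $y-X(R_\alpha^{j,i-1})$. Since $U_\alpha^{j,i}\subseteq U_\alpha^{j,i-1}$, (P1) gives $D(0,X_e)\supseteq D_{j,i-1}$.

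If $\ell\neq0$, Lemma 4.2 proves the claim. If $\ell=0$, no index has type I, so $D(X_e,X_e)=D(0,X_e)$ and the claim again follows.

*Passing to the next clause.* For $j<c$ we have $R_\alpha^{j,0}=R_\alpha^{j+1,n}$ and $U_\alpha^{j,0}\subseteq U_\alpha^{j+1,n}$. Hence $D_{j,0}\supseteq D_{j+1,n}$. Chaining all the steps gives
$$\mathbb EH(D_{1,n})\ge\mathbb EH(D_{c,0}).$$

*The two ends.* If $Y>y$, some budget defining $D_{1,n}$ is negative, and $D_{1,n}=\{0\}$ by (P1). Thus $H(D_{1,n})\le\mathbb 1[Y\le y]$. At the other end, $R_\alpha^{c,0}=F_0$, so $D_{c,0}$ contains every $f$ with $\deg f\le y-Y_0$. By (3), $\mathbb EH(D_{c,0})\ge\mathbb P(Y_0+N_\rho\le y)$. This proves (5). Taking floors extends it to real $y$.

**General weights.** For $\eta\in(0,1)$, set $\rho=e^{-\eta}$ and
$$X_e=\big\lfloor\eta^{-1}\log\big((1-\eta)W_e+\eta\big)\big\rfloor .$$
Then $\mathbb E\rho^{-X_e}\le(1-\eta)\mathbb EW_e+\eta\le1$. As $\eta\to0$, we have $\eta X_e\to\log W_e$ pointwise in $[-\infty,\infty)$. Since $E$ is finite, $\eta Y\to Z(\mathcal F_0\vee\mathcal F)$ and $\eta Y_0\to Z(\mathcal F_0)$. Also $\eta N_\rho\to\Gamma_r$ in law. Fatou's lemma, (5) and the portmanteau theorem give
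$$\begin{aligned}\mathbb P\big(Z(\mathcal F_0\vee\mathcal F)>y\big)&\le\liminf_{\eta\to0}\mathbb P(\eta Y>y)\\&\le\limsup_{\eta\to0}\mathbb P(\eta Y_0+\eta N_\rho>y)\le\mathbb P\big(Z(\mathcal F_0)+\Gamma_r\ge y\big).\end{aligned}$$
The last variable has no atom at a real $y$, because $\Gamma_r$ is continuous and independent. This proves (2). ∎

### A.3 Proof of Theorem 5.2

**Part 1.** Call $S\subseteq E$ *bad* if some filter has $|F|>\varepsilon n$ and $|F\cap S|\le s^*$. Subsets of bad sets are bad.

First let $S'$ contain each positive independently with probability $p=k/n$. If $s^*>0$, put $\lambda=\log(k\varepsilon/s^*)$. This is positive because $h(k\varepsilon,s^*)>0$. Set
$$W_e=\exp\big(p(1-e^{-\lambda})-\lambda\mathbb 1[e\in S']\big).$$
If $s^*=0$, set $W_e=e^p\,\mathbb 1[e\notin S']$. In both cases $\mathbb EW_e\le1$, since $e^u(1-u)\le1$. If $S'$ is bad, its witness satisfies
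$$\sum_{e\in F}\log W_e>h(k\varepsilon,s^*)\ge\gamma.$$
Thm. 4.1 gives $\mathbb P(S'\text{ bad})\le\delta/2$.

Given $|S'|=i\le k$, the set $S'$ is distributed as a uniform $i$-element subset of $S$. Therefore
$$\mathbb P(S'\text{ bad})\ge\mathbb P(|S'|\le k)\,\mathbb P(S\text{ bad}).$$
A binomial variable with integer mean has that mean as a median [18], so $\mathbb P(|S'|\le k)\ge1/2$. Hence $\mathbb P(S\text{ bad})\le\delta$.

**Part 2.** The function $h(m,\cdot)$ and its derivative vanish at $m$. Its second derivative is $1/s\ge1/m$ on $(0,m]$. So $h(m,s)\ge(m-s)^2/(2m)$ on $[0,m]$. Every integer $s$ with $0\le s\le k\varepsilon-\sqrt{2k\varepsilon\gamma}$ therefore has $h(k\varepsilon,s)\ge\gamma$, which gives $s\le s^*$.

**Part 3.** Let $\mu\le k\varepsilon$ be the filter's expected number of sampled misses. Bernstein's inequality holds without replacement, by [19, Thm. 4]. It bounds that number by $\mu+\sqrt{2\mu x}+x$ with probability at least $1-e^{-x}$. By hypothesis this is at most $k\varepsilon-\sqrt{2k\varepsilon\gamma}$, so Part 2 applies. ∎

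### A.4 Proof of Theorem 6.1

Build one *arm* of $N$ positives for each clause $j$ and each vector $u_{j,i}$ in a basis of $K^{d_j}$. In clause $j$, these pairs have vector $u_{j,i}$ and scores $1,\dots,N$. In all other clauses they have score 0. For thresholds $\theta_{j,i}\ge0$, take
$$V^j_t=\operatorname{span}\{u_{j,i}:t\le\theta_{j,i}\}.$$
On each arm, this filter rejects exactly the pairs with score above $\theta_{j,i}$. Thus $Z$ is at least a sum of $r$ independent maxima of $N$-step random walks with increments $\log W_e$.

As $N\to\infty$, each maximum increases to the supremum $M$ of an infinite walk. Fix $t\ge0$, and stop the product of the weights when its logarithm first exceeds $t$. The stopped martingale is bounded by $e^{t+\eta}$. If it never stops, it tends to 0 almost surely, because $\mathbb E\log W_e<0$. Optional stopping gives $1\le e^{t+\eta}\,\mathbb P(M>t)$.

So $M+\eta$ stochastically dominates a standard exponential. Summing over the $r$ arms proves the claim. ∎

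### A.5 Proof of Theorem 6.2

Part 1 follows from (1) and $h(k\varepsilon,\lfloor\sigma r\rfloor)\ge r\,h(m,\sigma)$. We prove Part 2.

**One arm.** Let $Q(t)$ count the points of a unit-rate Poisson process in $[0,t)$. For $\lambda>0$, define
$$M_\lambda=\max_{t\ge0}\big[(1-e^{-\lambda})t-\lambda Q(t)\big].$$
The exponential of the bracket is a mean-one martingale that tends to 0 and has no upward jumps. So $M_\lambda$ is standard exponential. Let $\tau$ be the first maximizer and $\nu=Q(\tau)$. For every $\lambda'>0$,
$$(1-e^{-\lambda'})\tau-\lambda'\nu\le M_{\lambda'},\tag{6}$$
with equality at $\lambda'=\lambda$. For $\lambda'<\lambda$, it follows that
$$\tau\Big(\frac{1-e^{-\lambda'}}{\lambda'}-\frac{1-e^{-\lambda}}{\lambda}\Big)\le \frac{M_{\lambda'}}{\lambda'}.$$
The factor in parentheses is positive, so $\mathbb E\tau<\infty$. Also $\nu\le\tau$, because $M_\lambda\ge0$.

By (6), the function $\lambda'\mapsto(1-e^{-\lambda'})\mathbb E\tau-\lambda'\mathbb E\nu$ attains its maximum value 1 at $\lambda$. Differentiating gives $\mathbb E\nu=e^{-\lambda}\mathbb E\tau$. Hence
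$$\mathbb E\nu=\frac1{e^\lambda-1-\lambda},\qquad h(\mathbb E\tau,\mathbb E\nu)=1.$$

Choose $0<\sigma'<\sigma$ with $h(m,\sigma')<1$, and choose $\lambda$ with $\mathbb E\nu=\sigma'$. Since $h(\cdot,\sigma')$ increases on $[\sigma',\infty)$, we get $\mathbb E\tau>m$. Now replace $(\tau,\nu)$ by $(0,0)$ when $\tau>L_0$. Take $L_0$ large enough that $m':=\mathbb E\tau$ still exceeds $m$, and set $\varepsilon_0=m/L_0$.

**Many arms.** Choose $m''\in(m,m')$ and let $L=m''/\varepsilon\ge L_0$. Place independent unit-rate Poisson processes on $r$ arms of length $L$, and reject $[0,\tau_i)$ on arm $i$. The variables $\tau_i$ are defined from extensions of these processes to the half-line. By the law of large numbers, the following hold with probability tending to 1:

- there are at least $k$ points in total;
- at most $\sigma r$ points are rejected;
- the rejected fraction of the total length exceeds $\varepsilon$ by a fixed positive amount, since it tends to $\varepsilon m'/m''$.

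Given that there are at least $k$ points, $k$ of them chosen at random are independent and uniform on the arms. Cut each arm into $N$ equal cells and regard each cell as a positive pair, with scores as in A.4. Let $N$ grow with $r$ so fast that the $k$ points lie in distinct cells with probability tending to 1. Conditioned on this, the occupied cells form a uniform $k$-element subset.

Round each rejected prefix down to whole cells. This adds no sampled misses and lowers the missed fraction by at most $1/N$. The resulting filter has the required properties. ∎

### A.6 Proof of Theorem 6.3

The disjunction "$v\in V$ or $v'\in V'$" is equivalent to
$$v\otimes v'\in V\otimes K^{d'}+K^d\otimes V'.$$
Indeed, the quotient by this subspace is $(K^d/V)\otimes(K^{d'}/V')$, and a simple tensor vanishes exactly when one of its factors does. So the linear tests in a prime clause merge into one test, whose dimension is the product of theirs. If the clause has no linear test, use $v=1$ and $V=0$.

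To add a threshold $\phi\le\theta$, let $V_t$ be the whole space for $t\le\theta$ and the merged subspace for $t>\theta$. Each prime clause is then a subspace clause of the stated rank. Atoms shared between clauses only restrict the parameters. This proves the first claim.

Suppose instead that a prime clause $C$ contains two thresholds. Choose features and parameters so that, on all positives, the atoms outside $C$ are true and the other atoms of $C$ are false. By monotonicity and the minimality of $C$, the formula reduces to the disjunction of the two thresholds.

Give the $i$-th positive the scores $i$ and $-i$. Every interval of $\{1,\dots,n\}$ is then a missed set. So $Z$ is at least $-\log(1-\beta)$ times the longest run of unsampled positives. This run tends to infinity in probability as $n\to\infty$. ∎

### A.7 Proof of Proposition 6.4

Place $n$ positives on a cycle. A filter accepts either all of them or a possibly empty arc of at most $n/4$ of them. This family is closed under intersection, and for large $n$ it shatters two adjacent points. Shattering three points would require each of the three gaps between them to be at most $n/4$, which is impossible.

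Sample each point with probability $p=8/n$, and set $W_e=\mathbb 1[e\notin S]/(1-p)$. If $S$ fits in an allowed arc, then
$$Z\ge-\tfrac{3n}{4}\log(1-p)>6.$$
For $j\ge1$, the probability that $j$ independent uniform points fit in a quarter circle is $j4^{1-j}$. As $n\to\infty$, the sample size becomes Poisson with mean 8, so
$$\liminf_{n\to\infty}\mathbb P(Z>6)\ge\sum_{j\ge1}e^{-8}\frac{8^j}{j!}\,j4^{1-j}=8e^{-6}>7e^{-6}=\mathbb P(\Gamma_2>6).\qquad∎$$
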